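\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}
\title{\bf Spurious Cointegration in Eigenanalysis:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cointegration rank can be estimated by counting the components of an
eigenanalysis whose first $m$ sample autocorrelations average less than a
constant $c_0$. We ask how many unit roots this rule can withstand. We consider
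$n$ observations on $p=o(n)$ series with $k\to\infty$ driftless $I(1)$ trends,
under conditions met by well-conditioned linear processes with four moments.
When lagged autocovariances enter the eigenanalysis we also need
$k^2p=o(n^2)$. At lags of order $n/k$, the sample autocorrelation function of
every estimated trend is shown to approach an explicit damped cosine. As a
result, for $c_0\ge1/6$, $m\to\infty$ and $m=o(n)$, the rank estimate is
consistent if $km/n$ has a limit below $\log(1/c_0)/\kappa$, and exceeds the
true rank by a positive fraction of $k$ if the limit is above this value. The
constant $\kappa\in(2,4]$ depends only on $c_0$ and the limiting spectrum of the
long-run covariance matrix, and equals $4$ exactly when that spectrum is a
single point.
\end{abstract}

\begin{quote}
{\sc Keywords}: Autocorrelation, Cointegration rank, Eigenanalysis, Phase
transition, Random matrices.
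\end{quote}

\section{Introduction}

Among the linear combinations of many unrelated random walks, some look
stationary. Any method that searches for cointegration must eventually be
misled by them. For likelihood methods based on canonical correlations this is
well understood: Onatski and Wang (2018) explained the over-rejection of
Johansen's test in large systems, and Bykhovskaya and Gorin (2022) developed a
test that avoids it.

Zhang, Robinson and Yao (2019), hereafter ZRY, proposed a model-free
alternative, now available in the software of Chang et al.\ (2024). They rotate
the series by the eigenvectors of a matrix built from sample autocovariances,
and declare a component stationary if its first $m$ sample autocorrelations
have a small average. Their consistency theory covers dimensions
$p=o(n^{1/2-\tau_0})$, where $\tau_0>0$ measures the error of a normal
approximation. It does not say how $m$ should depend on $p$. In their
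simulations, the frequency of correct estimation climbs abruptly from zero to
one at a sample size that grows with the dimension. Where does this change take
place, and what do the components look like when it does?

The answer depends on the smallest nonstationary components, whereas existing
results on principal components of integrated data mostly concern the largest.
Antognini and Sohl-Dickstein (2018) and Onatski and Wang (2021) showed that the
first few components are cosine waves. The leading eigenvalues were studied by
Zhang, Pan and Gao (2018) and, for correlation matrices, by Liu and Wang (2026).
We know of no earlier description of the serial correlation of all the
components, or of the breakdown point of the rank estimate.

We obtain both for driftless $I(1)$ systems with $k\to\infty$ trends and
well-conditioned covariances. The dimension may be $o(n^{2/3})$, and may be
$o(n)$ if $k=O(n^{1/2})$ or if no lags enter the eigenanalysis. On the time
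scale $n/k$, each estimated trend has the autocorrelations of a stationary
second-order process. For example, if the long-run covariance matrix is the
identity, the last trend has autocorrelation $(1-4u)e^{-4u}$ at lag $un/k$.
Its average up to lag $m$ is $e^{-4km/n}$, and the rank estimate fails once
this drops below $c_0$.

Ledoit and P\'ech\'e (2011) gave averaged eigenvector profiles for sample
covariance matrices, and results for individual bulk eigenvectors are known in
related ensembles; see, e.g., Benigni (2020). We need a statement about
\emph{all approximate} eigenvectors, including those at spectral edges and in
gaps, because lags and short-run dynamics perturb the matrix by more than its
eigenvalue spacing. We prove it in a free model by comparing the areas of two
parallelograms, and transfer it to the data by a theorem of Bandeira,
Boedihardjo and van Handel (2023). The transfer uses linearization in the manner
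of Haagerup and Thorbj{\o}rnsen (2005). The idea of identifying approximate
eigenvectors through the equality case of an inequality has a precedent in
Backhausz and Szegedy (2019), who use entropy on regular graphs.

Section 2 recalls the method and introduces the limiting functions. Section 3
contains the results, and Section 4 compares them with the simulations of ZRY.
Section 5 concludes. The proofs are in the Appendix.

\section{Methods}

\subsection{Setting}

We observe $p\times1$ vectors $y_t=Ax_t$, $t=1,\dots,n$, where $A=(A_1,A_2)$ is
orthogonal and $x_t=(x_{t1}',x_{t2}')'$. The $r\times1$ process $x_{t2}$ is
stationary, and $x_{t1}=z_1+\dots+z_t$ is an $I(1)$ process of dimension
$k=p-r$. Thus $r\ge0$ is the cointegration rank and the columns of $A_2$ span
the cointegration space. All these objects may depend on $n$. We write
$\|\cdot\|$ for the Euclidean or operator norm, and ESD for the empirical
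distribution of the eigenvalues of a matrix.

\subsection{Estimation}

For a fixed $j_0\ge0$, the matrix of ZRY is
\[
\wh W=\sum_{j=0}^{j_0}\wh\Sigma_j\wh\Sigma_j',\qquad
\wh\Sigma_j=\frac1n\sum_{t=1}^{n-j}(y_{t+j}-\bar y)(y_t-\bar y)'.
\]
The choice $j_0=0$ gives principal components. Write the eigenvalues of $\wh W$
as $(j_0+1)(n\wh\lambda_i/k)^2$, with
$\wh\lambda_1\ge\dots\ge\wh\lambda_p\ge0$. Let $\wh\gamma_i$ be corresponding
orthonormal eigenvectors, the last $r$ of which form $\wh A_2$. Let
$\wh\rho_i(h)$ be the sample autocorrelation of $\wh\gamma_i'y_t$ at lag $h$,
with divisor $n-h$ in its numerator. The rank estimate is
\begin{equation}\label{rhat}
\wh r=\sum_{i=1}^p1\{S_i(m)/m<c_0\},\qquad S_i(m)=\sum_{h=1}^m\wh\rho_i(h).
\end{equation}
ZRY use $c_0=0.3$ and $m=20$ in their main simulations.

\subsection{The limiting autocorrelations}

For $s=a+\mathrm ib$ with $a>0$, define
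\begin{align}
\rho(u;s)&=e^{-au}\Big(\cos bu-\frac ab\sin bu\Big)
=\frac{4a}{\pi}\int_0^\infty\frac{\omega^2\cos u\omega}{|\omega^2+s^2|^2}\,d\omega,
\qquad u\ge0,\label{rho}\\
\Psi(\theta;s)&=\int_0^1\rho(\theta u;s)\,du
=e^{-a\theta}\,\frac{\sin b\theta}{b\theta},\label{Psi}
\end{align}
interpreted by continuity when $b=0$ or $\theta=0$. The integral in \eqref{rho}
is evaluated by partial fractions, and shows that $|\rho|\le1$.

Let $H$ be a probability distribution with compact support in $(0,\infty)$. The
value of $s$ attached to an eigenvalue $\lambda$ is determined by
\begin{equation}\label{seq}
s=2\int\frac{\tau}{\tau-2\lambda s}\,dH(\tau),\qquad
\int\Big|\frac{2\lambda s}{\tau-2\lambda s}\Big|^2dH(\tau)\le1 .
\end{equation}

\begin{lemma}\label{L1}
For each $\lambda>0$, \eqref{seq} has exactly one solution
$s(\lambda)=a(\lambda)+\mathrm ib(\lambda)$ with $b(\lambda)\ge0$. It is
continuous and nonzero, satisfies $|s(\lambda)-2|\le2$, and tends to $0$ as
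$\lambda\to\infty$. The function $b(\lambda)/(2\pi\lambda)$ is the density of a
probability distribution $G$ whose support is unbounded and bounded away from
zero. Outside that support,
\begin{equation}\label{gap}
s(\lambda)=2\int\frac{\lambda'}{\lambda'-\lambda}\,dG(\lambda').
\end{equation}
\end{lemma}

Suppose $1/6\le c_0<1$. The function $\Psi(\theta;s)$ decreases strictly while
$b\theta\le\pi$, and afterwards never exceeds $1/(2\pi)<c_0$. It therefore
crosses $c_0$ at a single point $\theta=\vartheta(s)$. This point is continuous
in $s$ and tends to infinity as $s\to0$. We set
\begin{equation}\label{star}
\theta^*=\min_{\lambda\in\operatorname{supp}G}\vartheta(s(\lambda)),\qquad
\kappa=\log(1/c_0)/\theta^*.
\end{equation}

\section{Asymptotic Properties}

\subsection{Regularity conditions}

Throughout, $c$ and $C$ denote positive constants.

\medskip\noindent{\bf Condition 1.}
\begin{itemize}
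\item[(i)] $k\to\infty$ and $p=o(n)$. If $j_0\ge1$, then also $k^2p=o(n^2)$.
\item[(ii)] There is a nonrandom $k\times k$ matrix $\Omega$, with eigenvalues
in $[c,C]$ and ESD converging to $H$, such that on a suitable probability space
\[
x_{t1}=\Omega^{1/2}\sum_{l=1}^t(\nu_l+\alpha_l)+\beta_t .
\]
Here the $\nu_l$ are independent $N(0,I_k)$, and
\[
\Big\|\sum_{t=1}^n\alpha_t\alpha_t'\Big\|=o_p(k),\qquad
\Big\|\sum_{t=1}^n(\beta_t-\bar\beta)(\beta_t-\bar\beta)'\Big\|=o_p(n^2/k).
\]
\item[(iii)] $\|\sum_{t=1}^nz_tz_t'\|=O_p(n)$, $E\|x_{t1}\|^2\le Ckt$ and
$E\|x_{t2}\|^2\le Cr$.
\item[(iv)] Let $\wh\Gamma_j$ be the lag $j$ sample autocovariance matrix of
$x_{t2}$, with divisor $n$. Then $P(\wh\Gamma_0\ge cI_r)\to1$, and there are
constants $d_j\to0$ such that $P(\|\wh\Gamma_j\|\le d_j)\to1$ for each fixed
$j\ge0$.
\end{itemize}

\begin{remark}\rm
Nothing is assumed about the dependence between $\{z_t\}$ and $\{x_{t2}\}$.
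Part (ii) holds with $\alpha_t=0$ if $\max_tE\|\beta_t\|^2=O(kn^{2\tau_0})$ and
$k=o(n^{1/2-\tau_0})$, which is the type of approximation used by ZRY. The
extra term $\alpha_t$ is what allows much larger $k$.
\end{remark}

\begin{proposition}\label{P1}
Let each of $z_t$ and $x_{t2}$ have the form $\sum_{j\ge0}C_je_{t-j}$, with its
own square matrices $C_j$ and innovations $e_t$. Suppose that $\|C_j\|\le q_j$
for a fixed sequence with $\sum_jjq_j<\infty$. Suppose that the entries of
$\{e_t\}$ are i.i.d.\ from a fixed law with mean zero, unit variance and finite
fourth moment. If $\operatorname{Var}(x_{t2})\ge cI_r$, and the long-run
covariance matrix $\Omega$ of $z_t$ satisfies $\Omega\ge cI_k$ and has limiting
ESD $H$, then Condition 1(i) implies Condition 1(ii)--(iv).
\end{proposition}

\subsection{Autocorrelations of the components}

\begin{theorem}\label{T1}
Let Condition 1 hold.
\begin{itemize}
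\item[(i)] The empirical distribution of $\wh\lambda_1,\dots,\wh\lambda_k$
converges weakly to $G$, in probability.
\item[(ii)] For every fixed $K$,
\[
\max_{1\le i\le k}\ \max_{0\le h\le Kn/k}
\big|\wh\rho_i(h)-\rho\big(hk/n;\,s(\wh\lambda_i)\big)\big|\pto0 .
\]
\item[(iii)] $\|A_1'\wh A_2\|=o_p(\sqrt{k/n})$. If $m\to\infty$ and $m=o(n)$,
then $\max_{i>k}|S_i(m)/m|\pto0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C1}
Let Condition 1 hold with $\Omega=I_k$, and let $\psi_i\in(0,\pi]$ solve
$\psi_i+\sin\psi_i=\pi i/k$. Then Theorem \ref{T1}(ii) holds with
$2(1-e^{-\mathrm i\psi_i})$ in place of $s(\wh\lambda_i)$. Also
$\wh\lambda_k\pto1/16$, and $\wh\rho_k(h)\pto(1-4u)e^{-4u}$ whenever
$hk/n\to u<\infty$.
\end{corollary}

\begin{remark}\rm
For small $i/k$ the corollary gives frequency about $\pi i/n$ and little
damping, in agreement with the known cosine shape of the leading components.
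The damping increases with $i$, and the last trend is critically damped.
\end{remark}

\subsection{Determining cointegration ranks}

\begin{theorem}\label{T2}
Let Condition 1 hold and $1/6\le c_0<1$. Suppose that $m\to\infty$, $m=o(n)$
and $km/n\to\theta\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\theta<\theta^*$, then $P(\wh r=r)\to1$.
\item[(ii)] If $\theta>\theta^*$, then $P(\wh r\ge r+\delta k)\to1$ for some
$\delta>0$. Moreover
\[
(\wh r-r)/k\pto G\{\lambda:\vartheta(s(\lambda))\le\theta\}
\]
at every $\theta$ where the right side is continuous, and at $\theta=\infty$,
where it equals one.
\item[(iii)] $2<\kappa\le4$, and $\kappa=4$ if and only if $H$ is a point mass.
If $H$ is the Marchenko--Pastur law with ratio $y\in(0,1)$, then
$\kappa=4/(1+y)$. Thus every value in $(2,4]$ occurs.
\end{itemize}
\end{theorem}

\begin{remark}\rm
Since $k\le p$, any $m\to\infty$ with
\[
\limsup_n\,pm/n<\tfrac14\log(1/c_0)
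\]
makes $\wh r$ consistent under Condition 1, and the factor $1/4$ cannot be
increased. This choice requires no knowledge of $k$ or $\Omega$. For $c_0=0.3$
it suffices that $m\le0.3\,n/p$. By Theorem \ref{T1}(iii), the cointegration
space with $r$ given is consistently estimated on both sides of the threshold.
The failure lies in the counting rule.
\end{remark}

\section{Numerical properties}

With $m=20$ and $c_0=0.3$, Theorem \ref{T2} places the critical sample size
$\kappa km/\log(1/c_0)$ between $33.2k$ and $66.4k$, whatever $H$ may be. Table
\ref{tab} sets this interval beside the frequencies reported by ZRY in their
Table 1, for all their designs with $k>1$. We have run no new simulations.

\begin{table}[ht]
\centering
\caption{Frequencies of $\{\wh r=r\}$ in Example 1 of ZRY. Bold entries have
$n$ inside the predicted interval.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|cccccc|}\hline
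$(p,r)$&$k$&Interval&$n=200$&300&500&1000&1500&2000\\\hline
(6,2)&4&133--266&\bf.388&.838&.982&.994&1.00&1.00\\
(9,3)&6&199--399&\bf.016&\bf.384&.922&.998&1.00&1.00\\
(12,4)&8&266--532&0&\bf.054&\bf.794&.996&1.00&.998\\
(18,6)&12&399--797&0&0&\bf.092&.986&1.00&1.00\\
(24,8)&16&532--1063&0&0&0&\bf.898&1.00&1.00\\
(30,10)&20&664--1329&0&0&0&\bf.482&.984&1.00\\\hline
\end{tabular}
\end{table}

Every frequency below the interval is zero, and every frequency above it is at
least $0.838$. The comparison is only illustrative, since $k$ is small and the
random mixing matrices in that example need not be well conditioned.

\section{Conclusions}

In the $I(1)$ systems considered here, eigenanalysis turns $k$ stochastic
trends into components that appear to revert to their means over about $n/k$
periods. The rank rule succeeds when its window $m$ is short relative to this
time, and we have located the boundary exactly. We have not treated
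$\theta=\theta^*$, drifts, or higher and fractional integration orders. The
restriction $k^2p=o(n^2)$ is used only to control an end effect in the lagged
autocovariances, and we do not claim that it is necessary.

\section{Appendix: Technical proofs}

We abbreviate ``with probability tending to one'' to w.h.p. The following
published results are used.

\begin{itemize}
\item[(R1)] If $Y$ is $n_1\times n_2$ standard Gaussian with $n_1\ge n_2$, its
singular values lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at
least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). For any dimensions, Chevet's
inequality gives $E\|BY\|\le\sqrt{n_2}\|B\|+\|B\|_F$.
\item[(R2)] Let $Y$ be $n_1\times k$ with independent $N(0,1/k)$ entries, and
$n_1/k\to R\in(0,\infty)$. Let $B\ge0$ be nonrandom with limiting ESD $H_0$.
The Stieltjes transform of the ESD of $Y'BY$ converges in probability to the
solution in the upper half-plane of
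$z=-1/\mathfrak m+R\int t(1+t\mathfrak m)^{-1}dH_0(t)$ (Silverstein and Bai
1995).
\item[(R3)] Let $Y=B_0+\sum g_iB_i$, with $d\times d$ symmetric $B_i$ and
independent standard normal $g_i$. Form $Y^{\rm f}$ by replacing the $g_i$ with
a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}B_i^2\|$, and let
$\upsilon^2$ be the norm of the covariance matrix of the entries of $Y$. With
probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ lies within
$C\{(\upsilon\sigma)^{1/2}(\log d)^{3/4}+\upsilon t\}$ of the spectrum of
$Y^{\rm f}$, where $C$ is universal (Bandeira et al.\ 2023, Theorem 2.1).
\item[(R4)] If $Y$ is $n_1\times n_2$ with i.i.d.\ centred entries of $L^4$ norm
$\delta$, then $E\|Y\|\le C\delta(\sqrt{n_1}+\sqrt{n_2})$ (Lata{\l}a 2005). If
their law is fixed with unit variance and $n_2=o(n_1)$, then
$\|Y'Y/n_1-I\|\pto0$ (Bai and Yin 1993, with interlacing).
\end{itemize}

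\subsection{Proof for Section 2}

\noindent{\bf Proof of Lemma \ref{L1}.}
This is a version of the boundary analysis of Silverstein and Choi (1995). Put
$w_\zeta(\tau)=\zeta/(\tau-\zeta)$. Let $\mathcal A$ be the set of $\zeta\ne0$
with $\im\zeta\ge0$ and $\int|w_\zeta|^2dH\le1$, and define
$\phi(\zeta)=(1+\int w_\zeta\,dH)/\zeta$ on $\mathcal A$. With
$\zeta=2\lambda s$, \eqref{seq} says that $\zeta\in\mathcal A$ and
$\phi(\zeta)=1/(4\lambda)$. In that case
\begin{equation}\label{disc}
s=2+2\int w_\zeta\,dH,
\end{equation}
so $|s-2|\le2$. Next,
\[
\phi(\zeta_1)-\phi(\zeta_2)=\frac{\zeta_1-\zeta_2}{\zeta_1\zeta_2}
\Big(\int w_{\zeta_1}w_{\zeta_2}\,dH-1\Big).
\]
By the equality case of Cauchy--Schwarz, the bracket can vanish only if
$\zeta_1=\bar\zeta_2$. Hence $\phi$ is injective on $\mathcal A$.

Suppose $\zeta_j\in\mathcal A$ and $\phi(\zeta_j)\to x>0$. The $\zeta_j$ are
bounded because $|\zeta\phi(\zeta)|\le2$. They are bounded away from zero
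because $\zeta\phi(\zeta)\to1$ as $\zeta\to0$. By Fatou's lemma and uniform
integrability, every limit point lies in $\mathcal A$ and solves $\phi=x$. So
$\zeta_j$ converges to the unique solution.

Let $F$ be the limiting ESD of $Y'\Omega^{-1}Y$ in (R2), where $Y$ is square
and $\Omega$ is any sequence with eigenvalues in $[c,C]$ and limiting ESD $H$.
Comparison with $\Omega=I$ shows that $F$ has bounded support, has no atom at
zero, and charges every neighbourhood of zero. Its Stieltjes transform
satisfies $z=-1/\mathfrak m+\int(\tau+\mathfrak m)^{-1}dH$. Taking imaginary
parts shows that $-\overline{\mathfrak m(z)}\in\mathcal A$, and $\phi$ maps this
point to $\bar z$. Letting $z\to x>0$ proves existence of the solution
$\zeta(x)$, and the preceding paragraph gives its continuity.

By Stieltjes inversion, $F$ has density $\im\zeta(x)/\pi$. Its image under
$x\mapsto1/(4x)$ is $G$. Off the support $s=-2x\mathfrak m(x)$, which is
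\eqref{gap}. Finally, if $|s(\lambda)|\ge c$ along a sequence
$\lambda\to\infty$, the right side of the equation in \eqref{seq} tends to zero,
a contradiction. \hfill$\Box$

\subsection{Proofs for Section 3.2}

Put $\ell=n/k$. Let $X=(X_1,X_2)$ have rows $(x_t-\bar x)'/\sqrt{n\ell}$. Let
$\Delta$ be the $(n-1)\times n$ difference matrix, and let $L$ be the
$n\times n$ shift, $(Lf)_t=f_{t-1}$ with $f_0=0$. With $v_i=A'\wh\gamma_i$ and
$f=Xv_i$,
\[
\wh\rho_i(h)=\frac n{n-h}\,\frac{f'L^hf}{\|f\|^2}.
\]

Let $N=\min(n-1,k^2)$. Let $O$ be the $n\times N$ matrix with orthonormal
columns and entries $\sqrt{2/n}\cos\{\pi j(t-1/2)/n\}$. Its columns are right
singular vectors of $\ell\Delta$, with singular values
\[
\omega_j=2\ell\sin(\pi j/2n)\in[2j/k,\ \pi j/k].
\]
Set $\Lambda=\diag(\omega_1,\dots,\omega_N)$ and $D=(I+\Lambda^2)^{-1/2}$. Write
$P_I$ for the spectral projection of $\Lambda$ on a set $I$. For continuous
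$\varphi$ with $|\varphi(\omega)|\le C/(1+\omega^2)$, and for $R\ge1$,
\begin{equation}\label{riem}
k^{-1}\tr\varphi(\Lambda)\to\frac1\pi\int_0^\infty\varphi(\omega)\,d\omega,
\qquad k^{-1}\tr(P_{(R,\infty)}D^2)\le C/R.
\end{equation}
Let $\Pi_h$ project on the first $h$ and last $h$ time points, where $2h\le n$.
Extend vectors by reflection at $1/2$ and $n+1/2$. The $j$th column of $O$ is
then an eigenvector of $f\mapsto(f_{t+h}+f_{t-h})/2$, with eigenvalue
$\cos(\pi jh/n)$. The reflected terms involve only the range of $\Pi_h$, so
\begin{equation}\label{refl}
\pm\big[\tfrac12O'(L^h+L'^h)O-\diag\{\cos(\pi jh/n)\}\big]\le O'\Pi_hO .
\end{equation}

\begin{lemma}\label{L2}
Under Condition 1,
\begin{equation}\label{rep}
X_1=O\Lambda^{-1}(Z+E_1)\Omega^{1/2}+E_2,\qquad \|E_1\|+\|E_2\|=o_p(1),
\end{equation}
where $Z$ is $N\times k$ with independent $N(0,1/k)$ entries. Also
$\|DZ\|=O_p(1)$, $X_1'X_1\ge cI$ w.h.p., and the ESD of $X_1'X_1$ converges to
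$G$ in probability.
\end{lemma}

\begin{proof}
The columns of $X_1$ are orthogonal to constants. Inverting the singular value
decomposition of $\ell\Delta$ and using Condition 1(ii) gives \eqref{rep} with
all $n-1$ frequencies. By (R1), the frequencies $j>Rk$ contribute
$O_p(R^{-1/2})+o_p(1)$ in norm. Since $N/k\to\infty$, those beyond $N$ can be
put into $E_2$. The bound on $DZ$ follows from (R1) and \eqref{riem}. The lower
bound follows by keeping only the first $4k$ rows of $\Lambda^{-1}(Z+E_1)$ and
applying (R1).

For any $\delta>0$, $\Lambda^{-1}E_1$ is a matrix of rank at most $\delta k$
plus one of norm $o_p(1)$. It is therefore enough to find the limiting ESD of
$\Omega^{1/2}J\Omega^{1/2}$, where $J=Z'\Lambda^{-2}Z$. Keeping only $j\le Rk$
changes $J$ by $O_p(1/R)$ in norm. By (R2) and continuation to $z<0$, the
limiting Stieltjes transform of the truncated matrix satisfies
\[
z=-\frac1{\mathfrak m}+\frac1\pi\int_0^{\pi R}\frac{d\omega}{\omega^2+\mathfrak m}.
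\]
This keeps $\mathfrak m$ away from zero, uniformly in $R$. As $R\to\infty$ we
obtain $z=-1/\mathfrak m+1/(2\sqrt{\mathfrak m})$, that is,
$\mathfrak m=16/(1+\sqrt{1-16z})^2$. This is the transform of the law of
$1/(4x)$, where $x$ is Marchenko--Pastur with ratio one.

Thus $(4J)^{-1}$ has the same limiting ESD as a square white Wishart matrix
$YY'$. Both are orthogonally invariant, so we can couple them to have the same
ordered eigenvectors. For each $\delta>0$, their difference then has only
$o_p(k)$ eigenvalues of modulus above $\delta$. Hence
$(4\Omega^{1/2}J\Omega^{1/2})^{-1}$ has the limiting ESD of
$\Omega^{-1/2}YY'\Omega^{-1/2}$, which is $F$.
\end{proof}

Approximate eigenvectors will correspond to approximate null vectors of
$T_\lambda$, and their autocorrelations will be tested by $B_{\lambda,h}$:
\[
T_\lambda=\begin{pmatrix}-D^2\Lambda^2&DZ\\ Z'D&-\lambda\Omega^{-1}\end{pmatrix},
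\qquad
B_{\lambda,h}=\diag\Big(D\Lambda O'\Big\{\frac{L^h+L'^h}2
-\rho\big(h/\ell;s(\lambda)\big)I\Big\}O\Lambda D,\ 0\Big).
\]
Note that $\|B_{\lambda,h}\|\le2$.

To construct the free model, take creation operators $c_{ji}$, $j\le N$,
$i\le k$, on a real full Fock space. They satisfy
$c_{ji}^*c_{j'i'}=\delta_{jj'}\delta_{ii'}I$, and the $c_{ji}+c_{ji}^*$ form a
free semicircular family. Let $V$ be the $N\times k$ matrix with $(j,i)$ entry
$k^{-1/2}c_{ji}$, and $U$ the $k\times N$ matrix with the same operator as its
$(i,j)$ entry. Then $Z^{\rm f}=V+U^*$. For scalar matrices $B$ of the
appropriate size,
\begin{equation}\label{fock}
V^*BV=k^{-1}\tr(B)\,I,\qquad U^*BU=k^{-1}\tr(B)\,I .
\end{equation}
In particular $U$ is an isometry, and $\|DV\|$ and $\|T^{\rm f}_\lambda\|$ are
bounded for bounded $\lambda$.

\begin{lemma}\label{L3}
Along a sequence of $n$, let $\lambda_n\to\lambda\in(0,\infty)$ and
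$h_n=O(\ell)$. If $w_n$ are unit vectors with
$\|T^{\rm f}_{\lambda_n}w_n\|\to0$, then
$\langle w_n,B_{\lambda_n,h_n}w_n\rangle\to0$. If $\Omega=I$, such vectors can
exist only when $\lambda\ge1/16$.
\end{lemma}

\begin{proof}
We may pass to subsequences throughout. Write $w_n=(D^{-1}\xi,v)$,
$\wt\xi=U^*v$, $\wt v=V^*\xi$ and $Q=\lambda\Omega^{-1}$. All four vectors
$\xi,v,\wt\xi,\wt v$ are bounded, and the hypothesis reads
\begin{equation}\label{null}
\|D(Vv+\wt\xi-\Lambda^2\xi)\|\to0,\qquad \|U\xi+\wt v-Qv\|\to0 .
\end{equation}
By \eqref{riem} and \eqref{fock},
\begin{equation}\label{tail}
\|V^*P_{(R,\infty)}\xi\|\le CR^{-1/2},\qquad \|V^*P_{[0,R]}\|\le R^{1/2}.
\end{equation}

Let $\sigma_1=\lim\|\xi\|^2$ and $\sigma_2=\lim\|v\|^2$. We first check that
both are positive. If $\sigma_1=0$, then $\wt v\to0$ by \eqref{tail}, so
$\sigma_2=0$ by \eqref{null}. If $\sigma_2=0$, then $D\Lambda^2\xi\to0$. Hence
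$P_{(R,\infty)}D^{-1}\xi\to0$ for every $R>0$. Taking $R$ small in the second
bound of \eqref{tail} gives $\wt v\to0$, and so $\sigma_1=0$. But if both
vanish, then $D^{-1}\xi=D\xi+D\Lambda^2\xi\to0$, contrary to $\|w_n\|=1$.

\medskip\noindent{\it Step 1: two areas are equal.}
For a $2\times2$ matrix $\Gamma\ge0$ put $[\Gamma]=(\det\Gamma)^{1/2}$. Then
\begin{equation}\label{mink}
[\Gamma_1]+[\Gamma_2]\le[\Gamma_1+\Gamma_2],
\end{equation}
with equality only if $\Gamma_1$ and $\Gamma_2$ are multiples of their sum.
This is immediate if the sum is singular. Otherwise reduce the sum to $I$,
diagonalize $\Gamma_1$, and use Cauchy--Schwarz.

Let $|f\wedge f_1|$ be the area spanned by two vectors, that is, $[\Gamma]$ for
their Gram matrix. It is a seminorm in each vector, and is unchanged by adding
a multiple of one vector to the other. It does not increase when the same
contraction is applied to both.

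The Gram matrices of $(P_I\xi,P_I\wt\xi)$ define a matrix-valued measure on
$[0,\infty]$. Let $\Xi$ be its weak limit, with total mass $\Xi_0$. Define
$\Upsilon$ and $\Upsilon_0$ in the same way from $(v,\wt v)$ and the spectral
projections of $Q$.

Partition $[0,R]$ into intervals on which $\omega^2$ varies by at most
$\epsilon$, avoiding atoms of $\Xi$ at the positive endpoints. For such an
interval let $P=P_I$ and $\delta_I=k^{-1}\tr P$, ignoring the case $P=0$. By
\eqref{fock}, $\delta_I^{-1/2}V^*P$ is a contraction. It maps $PVv$ to
$\delta_I^{1/2}v$ and $P\xi$ to $\delta_I^{-1/2}V^*P\xi$. Using \eqref{null},
\[
|v\wedge V^*P\xi|\le|PVv\wedge P\xi|
\le|P\wt\xi\wedge P\xi|+\epsilon\|P\xi\|^2+o(1).
\]
Sum over $I$ and use \eqref{tail} to get
$[\Upsilon_0]\le\sum_I[\Xi(I)]+\epsilon+CR^{-1/2}$. Any $t>0$ that is not an
atom can be included among the endpoints. Apply \eqref{mink}, and let
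$\epsilon\to0$ and $R\to\infty$:
\[
[\Upsilon_0]\le[\Xi([0,t])]+[\Xi((t,\infty])]\le[\Xi_0].
\]
The same argument, with $U$, $Q$ and the second relation in \eqref{null}, gives
\[
[\Xi_0]\le[\Upsilon([0,t])]+[\Upsilon((t,\infty))]\le[\Upsilon_0]
\]
for $t$ not an atom of $\Upsilon$. All these inequalities are therefore
equalities. By the equality case of \eqref{mink},
\begin{equation}\label{prop}
\Xi=\mu_1\Xi_0,\qquad\Upsilon=\mu_2\Upsilon_0,\qquad[\Xi_0]=[\Upsilon_0],
\end{equation}
for scalar probability measures $\mu_1$ and $\mu_2$. Since
$\|P_{(R,\infty)}\xi\|\le1/R$, $\mu_1$ has no mass at infinity.

\medskip\noindent{\it Step 2: identification of the limit.}
Define complex numbers $g$ and $\chi$, with $\im g\ge0\ge\im\chi$, by
\[
\lim\|t\xi-\wt\xi\|^2=\sigma_1|t+g|^2,\qquad
\lim\|tv-\wt v\|^2=\sigma_2|t-\chi|^2\qquad(t\in\mathbb R).
\]
The equality of areas becomes
\begin{equation}\label{area}
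\sigma_1\im g=-\sigma_2\im\chi .
\end{equation}
Let $H_\lambda$ be the image of $H$ under $\tau\mapsto\lambda/\tau$. For
continuous compactly supported $\varphi$, compute the limits of
$\|\varphi(\Lambda)Vv\|^2$ and $\|\varphi(Q)U\xi\|^2$ in two ways: by
\eqref{fock}, and by \eqref{null} and \eqref{prop}. This gives
\begin{equation}\label{meas}
\sigma_1|\omega^2+g|^2\mu_1(d\omega)=\sigma_2\,d\omega/\pi,\qquad
\sigma_2|q-\chi|^2\mu_2(dq)=\sigma_1H_\lambda(dq).
\end{equation}
As $\mu_1$ is finite, $g\notin(-\infty,0]$. So $g=s^2$, where $s=a+\mathrm ib$
with $a>0$ and $b\ge0$, and
\begin{equation}\label{ratio}
\frac{\sigma_1}{\sigma_2}=\frac1\pi\int_0^\infty\frac{d\omega}{|\omega^2+s^2|^2}
=\frac1{4a|s|^2}.
\end{equation}

Since $\langle v,\wt v\rangle=\langle Vv,\xi\rangle$, relations \eqref{null},
\eqref{tail} and \eqref{prop} give
$\sigma_2\re\chi=\sigma_1\int(\omega^2+\re g)\,d\mu_1$. Together with
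\eqref{area} and \eqref{meas}, this yields
\[
\chi=\frac{\sigma_1}{\sigma_2}\int(\omega^2+\bar g)\,d\mu_1
=\frac1\pi\int_0^\infty\frac{d\omega}{\omega^2+s^2}=\frac1{2s}.
\]
Similarly, $\langle\xi,\wt\xi\rangle=\langle U\xi,v\rangle$ gives
$\sigma_1g=\sigma_2\int(\bar\chi-q)\,d\mu_2$. By \eqref{meas}, $H_\lambda$ has no
atom at $\chi$, and
\[
g=\int\frac{dH_\lambda(q)}{\chi-q},\qquad
\int\frac{dH_\lambda(q)}{|\chi-q|^2}\le\frac{\sigma_2}{\sigma_1}.
\]
Put $\zeta=2\lambda s$, so that
$(\chi-\lambda/\tau)^{-1}=2s\{1+w_\zeta(\tau)\}$. The first relation is then
\eqref{disc}. By \eqref{ratio} the second is $\int|1+w_\zeta|^2dH\le a$. Since
$a=2+2\re\int w_\zeta\,dH$, this is the same as $\int|w_\zeta|^2dH\le1$. Hence
$s=s(\lambda)$.

If $\Omega=I$, then $\mu_2=H_\lambda$ is a point mass and the inequality is an
equality. Thus $|s-2|=2$, or $\re(1/s)=1/4$. The equation in \eqref{seq} then
gives $\lambda=1/16-(1/s-1/4)^2\ge1/16$.

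\medskip\noindent{\it Step 3: the ends of the sample are negligible.}
Complexify the spaces. Put $\eta=\wt\xi+g\xi$ and
$\mathcal J=(\Lambda^2+\bar g)^{-1}V$. By \eqref{fock} and \eqref{ratio},
$\mathcal J^*\mathcal J$ is a scalar multiple of $I$, and the scalar tends to
$\sigma_1/\sigma_2$. As $|\omega^2+g|\ge c(1+\omega^2)$, \eqref{null} gives
\begin{equation}\label{solve}
\xi=(\Lambda^2+g)^{-1}(Vv+\eta)+e,\qquad\|D^{-1}e\|\to0.
\end{equation}
Applying $V^*$ shows that $\mathcal J^*\eta=\wt v-\chi v+o(1)$. The vectors
$\xi,\wt\xi,v,\wt v$ are real, so
\[
\|\mathcal J^*\eta\|^2\to2\sigma_2(\im\chi)^2,\qquad
\|\eta\|^2\to2\sigma_1(\im g)^2 .
\]
By \eqref{area}, the first limit is $\sigma_1/\sigma_2$ times the second. Hence
$\eta=(\sigma_2/\sigma_1)\mathcal J\mathcal J^*\eta+o(1)$. Substitution in
\eqref{solve} gives
\[
\Lambda\xi=\varphi_1(\Lambda)Vv+\varphi_2(\Lambda)Vv^\circ+o(1),\qquad
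|\varphi_i(\omega)|\le C(1+\omega^2)^{-1/2},
\]
with $v^\circ$ bounded. By \eqref{fock},
$\|P_{(R,\infty)}\Lambda\xi\|\le CR^{-1/2}+o(1)$. Also, with $h=h_n$,
\[
\|\Pi_hO\varphi_i(\Lambda)V\|^2=k^{-1}\|\Pi_hO\varphi_i(\Lambda)\|_F^2
\le Ch/n\to0,
\]
so $\Pi_hO\Lambda\xi\to0$.

The spectral measure of $\Lambda\xi$ is thus tight. By \eqref{meas} it converges
to $\sigma_2\omega^2|\omega^2+s^2|^{-2}d\omega/\pi$. If $h/\ell\to u$, then
$\pi jh/n-u\omega_j\to0$ uniformly over $\omega_j\le R$. The lemma now follows
from \eqref{refl} and \eqref{rho}.
\end{proof}

\begin{lemma}\label{L4}
For fixed $K>1$ and $\delta\in(0,1)$ there is $C_1$ such that, w.h.p.,
\[
|w'B_{\lambda,h}w|\le2\delta\|w\|^2+C_1\|T_\lambda w\|^2
\]
for all $w$, all $\lambda\in[1/K,K]$ and all $0\le h\le K\ell$. If $\Omega=I$,
then $\|T_\lambda^{-1}\|=O_p(1)$ uniformly over $1/K\le\lambda\le1/16-\delta$.
\end{lemma}

\begin{proof}
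There is $C_1$ such that
$\pm B_{\lambda,h}\le\delta I+C_1(T_\lambda^{\rm f})^2$ on the stated range for
all large $n$. Otherwise, letting $C_1$ and $n$ tend to infinity would produce
a sequence contradicting Lemma \ref{L3}. For $\mu\in[2\delta,2]$ consider
\[
Y=\begin{pmatrix}\pm B_{\lambda,h}-\mu I&\sqrt{C_1}\,T_\lambda\\
\sqrt{C_1}\,T_\lambda&I\end{pmatrix}.
\]
The Schur complement of the lower right block in $Y^{\rm f}$ is at most
$-\delta I$, and $T_\lambda^{\rm f}$ is bounded. So the spectrum of $Y^{\rm f}$
avoids an interval $(-c,c)$, uniformly in $\lambda,h,\mu$. In (R3) we have
$d=O(k^2)$, $\sigma=O(1)$ and $\upsilon=O(k^{-1/2})$. Taking $t=k^{1/4}$ shows
that, for large $n$, $Y$ has no eigenvalue in $(-c/2,c/2)$ except with
probability $e^{-\sqrt k}$.

Only the nonrandom part of $Y$ depends on $(\lambda,h,\mu)$. It is
equicontinuous in $\lambda$ and $\mu$. If $|h-h'|\le nk^{-4}$, the explicit
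entries of $O$ give
\[
\|(L^h-L^{h'})O\|_F^2\le N\{2(\pi Nk^{-4})^2+2k^{-4}\}\to0.
\]
Hence a grid of $O(k^5)$ parameter values approximates every $Y$ to within
$o(1)$. By a union bound, w.h.p.\ all the matrices $Y$ are invertible. Then
$\pm B_{\lambda,h}-C_1T_\lambda^2$ has no eigenvalue in $[2\delta,2]$, and it
has none above $2$. This is the first assertion.

For the second, Lemma \ref{L3} bounds the inverse of $T_\lambda^{\rm f}$
uniformly on the stated range for large $n$. Apply (R3) on a grid to
$T_\lambda$ itself.
\end{proof}

We now return to $\wh W$. Partition $p$-vectors as $v=(v^{(1)},v^{(2)})$, and
put
\[
\Sigma=X'X,\qquad\Sigma_j=X'L^jX,\qquad
W=(j_0+1)^{-1}\sum_{j=0}^{j_0}\Sigma_j\Sigma_j',
\]
so that $Wv_i=\wh\lambda_i^2v_i$. Let $\bar L_M=M^{-1}\sum_{h=1}^ML^h$.
Extending $f$ by zeros, and splitting an average into blocks, give respectively
\begin{equation}\label{avg}
\max(\|\bar L_Mf\|^2,\|\bar L_M'f\|^2)\le\frac1{M^2}\sum_{h,h'=1}^Mf'L^{|h-h'|}f,
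\qquad
\|\bar L_mf\|\le\|\bar L_Mf\|+\frac Mm\|f\|.
\end{equation}
Condition 1(iv) therefore provides constants $\delta_M\to0$ such that, for each
fixed $M$, w.h.p.
\begin{equation}\label{X2}
\max(\|\bar L_MX_2\|,\|\bar L_M'X_2\|)\le\delta_M\ell^{-1/2},\qquad
c\ell^{-1}I\le X_2'X_2\le C\ell^{-1}I .
\end{equation}

\begin{lemma}\label{L5}
Under Condition 1, Theorem \ref{T1}(i) holds, $\wh\lambda_k\ge c$ w.h.p., and
\[
\max_{i\le k}\|\Sigma v_i-\wh\lambda_iv_i\|/\wh\lambda_i=o_p(1).
\]
Also $\|X_1v^{(1)}\|=o_p(\ell^{-1/2})$ uniformly over unit vectors $v$ in the
span of $v_{k+1},\dots,v_p$.
\end{lemma}

\begin{proof}
All bounds below are uniform over the vectors involved. By Condition 1(iii) and
\eqref{X2}, $\|\Delta X\|=O_p(\ell^{-1/2})$.

Let $f=X_1v^{(1)}$, so that $\|v^{(1)}\|\le C\|f\|$ by Lemma \ref{L2}. The
average of the first $\lceil\ell\rceil$ coordinates of $f$ is at most
$\ell^{-1/2}\|f\|$ in modulus. For fixed $t$, Condition 1(iii) shows that $f_t$
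differs from this average by
$O_p(\sqrt{k\ell}/\sqrt{n\ell})\|v^{(1)}\|$. Thus both $|f_t|$ and
$\|(I-L)f\|$ are $O_p(\ell^{-1/2})\|f\|$. It follows that
\[
\|X_2'f\|\le\|X_2'\bar L_Mf\|+M\|X_2\|\,\|(I-L)f\|
\le\ell^{-1/2}\{\delta_M+o_p(1)\}\|f\|.
\]
Writing $P_1$ for the projection on the columns of $X_1$, we conclude that
\begin{equation}\label{orth}
\|P_1X_2\|=o_p(\ell^{-1/2}).
\end{equation}
For $f=X_2v^{(2)}$, Condition 1(iii) and \eqref{X2} give
$|f_t|=O_p(\sqrt{r/n})\|f\|$. By \eqref{X2} and \eqref{orth}, the two column
spaces are asymptotically orthogonal. Hence $|f_t|=O_p(\sqrt{p/n})\|f\|$ for
fixed $t$ and all $f=Xv$.

The matrix $(I-L)X$ consists of $\Delta X$ and a first row of norm
$O_p(k/\sqrt n)$. Since
$(\Sigma-\Sigma_j')v=\sum_{l=0}^{j-1}\{(I-L)X\}'L'^lXv$, we obtain
\begin{equation}\label{lag}
\max_{j\le j_0}\|(\Sigma_j'-\Sigma)v\|\le\epsilon_n\|Xv\|,
\end{equation}
where $\epsilon_n=O_p(\ell^{-1/2}+k\sqrt p/n)$ if $j_0\ge1$, and $\epsilon_n=0$
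otherwise. In both cases $\epsilon_n=o_p(1)$. Expanding $W$ gives, w.h.p.,
\begin{equation}\label{rel}
\|(I+\Sigma)^{-1}(W-\Sigma^2)(I+\Sigma)^{-1}\|\le3\epsilon_n .
\end{equation}
Thus $I+W$ lies between $(1\pm6\epsilon_n)(I+\Sigma^2)$. Together with
$\|X_2\|=o_p(1)$ and Lemma \ref{L2}, this proves Theorem \ref{T1}(i) and
$\wh\lambda_k\ge c$.

For $i\le k$ we have $\|\Sigma v_i\|\le(j_0+1)^{1/2}\wh\lambda_i$, so
\eqref{rel} gives
\[
\|(I+\Sigma)^{-1}(\Sigma+\wh\lambda_iI)(\Sigma-\wh\lambda_iI)v_i\|
\le C\epsilon_n\wh\lambda_i .
\]
The eigenvalues of $(I+\Sigma)^{-1}(\Sigma+\wh\lambda_iI)$ are at least
$\min(1,c)$. This proves the bound for the first $k$ eigenvectors.

On the $r$-dimensional space $\{v:X_1'Xv=0\}$ we have
$Xv=(I-P_1)X_2v^{(2)}$. For unit $v$ in this space, $\|Xv\|\le C\ell^{-1/2}$ and
$\|\Sigma v\|\le C\ell^{-1}$. By \eqref{lag} and the minimax principle,
$\wh\lambda_{k+1}=o_p(\ell^{-1/2})$. For unit $v$ in the span of the last $r$
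eigenvectors, it follows that
$\|P_1Xv\|\le C\|\Sigma v\|=o_p(\ell^{-1/2})$. Since
$X_1v^{(1)}=P_1Xv-P_1X_2v^{(2)}$, \eqref{orth} completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}
Part (i) is in Lemma \ref{L5}. For (ii), write $\lambda=\wh\lambda_i$, $f=Xv_i$
and $v=\Omega^{1/2}v_i^{(1)}$. Uniformly in $i\le k$,
\begin{equation}\label{f}
\|f\|^2=\lambda\{1+o_p(1)\},\qquad f=O\Lambda^{-1}(Z+E_1)v+o_p(1).
\end{equation}

First consider those $i$ with $\lambda\le K_1$, for a fixed $K_1$. Put
$\xi=\Lambda^{-1}O'f$. By \eqref{f}, \eqref{rep} and Lemma \ref{L5},
\[
f=O\Lambda\xi+o_p(1),\qquad D(Zv-\Lambda^2\xi)=o_p(1),\qquad
(Z+E_1)'\xi=\lambda\Omega^{-1}v+o_p(1).
\]
We claim that $\|D^{-1}\xi\|=O_p(1)$. Its coordinates $j>k/4$ have
$\omega_j\ge1/2$, so together they have norm at most $\sqrt5\|f\|$. As
$\|DZ\|=O_p(1)$, they contribute $O_p(1)$ to $(Z+E_1)'\xi$. By (R1), the first
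$\lfloor k/4\rfloor$ rows of $Z+E_1$ have smallest singular value at least
$1/2-o_p(1)$. This bounds the other coordinates and proves the claim.

Thus $w=(D^{-1}\xi,v)$ satisfies $c\le\|w\|=O_p(1)$ and
$\|T_\lambda w\|=o_p(1)$. Since $\delta$ is arbitrary in Lemma \ref{L4},
$w'B_{\lambda,h}w=o_p(1)$ uniformly in these $i$ and in $h\le K\ell$. That is,
\[
f'L^hf=\rho(h/\ell;s(\lambda))\|f\|^2+o_p(1),
\]
as required. If $\Omega=I$, the second part of Lemma \ref{L4} also shows that
$\wh\lambda_k\ge1/16-o_p(1)$.

Now let $\lambda>K_1>1$, and put $\epsilon=K_1^{-1/4}$. In \eqref{f}, the
frequencies $\omega_j>\epsilon$ contribute at most
$\sqrt2\epsilon^{-1}\|D(Z+E_1)\|\|v\|$. Hence $f/\|f\|$ is within
$O_p(\epsilon)$ of a unit vector $f^\circ$ spanned by the columns
$j\le\epsilon k/2$ of $O$. For $h\le K\ell$, these columns have
$\pi jh/n\le\pi K\epsilon/2$, and $\|\Pi_hf^\circ\|^2\le2K\epsilon$. By
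\eqref{refl}, $\wh\rho_i(h)=1+O_p(\epsilon)+o_p(1)$, with a bound not otherwise
depending on $K_1$. Also $\rho(u;s(\lambda))\to1$ uniformly in $u\le K$ as
$\lambda\to\infty$. Letting $K_1\to\infty$ proves (ii).

The first assertion of (iii) follows from Lemmas \ref{L2} and \ref{L5}. For
$i>k$ these lemmas give $f=Xv_i=X_2v_i^{(2)}+o_p(\ell^{-1/2})$ and
$\|f\|\ge c\ell^{-1/2}$. By \eqref{avg} and \eqref{X2}, for each fixed $M$,
\[
|S_i(m)/m|\le\|\bar L_mf\|/\|f\|+O(m/n)\le C\delta_M+o_p(1),
\]
uniformly in $i>k$. Let $M\to\infty$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{C1}.}
For $\lambda=1/\{16\sin^2(\psi/2)\}$ with $0<\psi\le\pi$, substitution in
\eqref{seq} gives $s(\lambda)=2(1-e^{-\mathrm i\psi})$. Integrating the density
gives $G((\lambda,\infty))=(\psi+\sin\psi)/\pi$, so $G$ has support
$[1/16,\infty)$. By Theorem \ref{T1}(i),
$\max_{i\le k}|G((\wh\lambda_i,\infty))-i/k|\pto0$. We showed above that
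$\wh\lambda_k\ge1/16-o_p(1)$. On the support, $s(\lambda)$ is a uniformly
continuous function of $G((\lambda,\infty))$. The assertions follow.
\hfill$\Box$

\subsection{Proof for Section 3.3}

\noindent{\bf Proof of Theorem \ref{T2}.}
We first show that the minimum in \eqref{star} is also the minimum over all
$\lambda>0$. Let $\lambda_0$ be outside the support of $G$, and let
$\lambda_1$ be the first support point to its right. By \eqref{gap} and
continuity, $s$ is real and increasing on $[\lambda_0,\lambda_1]$. For real
$s$, $\vartheta(s)=\log(1/c_0)/s$. Hence
$\vartheta(s(\lambda_1))\le\vartheta(s(\lambda_0))$.

By Theorem \ref{T1}(iii), w.h.p.\ all components $i>k$ are counted in
\eqref{rhat}. The function $\rho(u;s)$ is Lipschitz in $u$, uniformly over
$|s-2|\le2$. So for $\theta<\infty$, Theorem \ref{T1}(ii) gives
\begin{equation}\label{final}
\max_{i\le k}|S_i(m)/m-\Psi(\theta;s(\wh\lambda_i))|\pto0 .
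\end{equation}
If $\theta<\theta^*$, then $\Psi(\theta;s(\lambda))>c_0$ for every $\lambda$.
This function is continuous and tends to one as $\lambda\to\infty$, so its
infimum over $\lambda\ge c$ exceeds $c_0$. This proves (i).

If $\theta^*<\theta<\infty$, then $\Psi(\theta;s(\lambda))<c_0$ on a
neighbourhood of a support point of $G$. Both assertions of (ii) then follow
from \eqref{final} and Theorem \ref{T1}(i).

For $\theta=\infty$, use \eqref{avg} with $M=\lfloor K\ell\rfloor$. By Theorem
\ref{T1}(ii) and \eqref{Psi}, uniformly in $i\le k$,
\[
\{S_i(m)/m\}^2\le\frac2{K^2}\int_0^Ku\Psi(u;s(\wh\lambda_i))\,du+o_p(1)
\le\frac{2}{K^2a(\wh\lambda_i)^2}+o_p(1).
\]
As $K$ is arbitrary, all components with $\wh\lambda_i$ in a given compact
subset of $(0,\infty)$ are counted w.h.p. Hence $(\wh r-r)/k\pto1$.

For (iii), put $\theta_0=\log(1/c_0)/4<1/2$. If $|s-2|\le2$, then
$b^2\le4(4-a)$ and $|b|\theta_0\le1$. For $|x|\le1$ we have
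$\sin x/x\ge1-x^2/6\ge e^{-x^2/4}$. Therefore
\[
\Psi(\theta_0;s)\ge\exp\{-4\theta_0+(4-a)(\theta_0-\theta_0^2)\}\ge c_0 .
\]
Thus $\vartheta(s)\ge\theta_0$, with equality exactly when $s=4$. By
\eqref{disc}, $s(\lambda)=4$ forces $w_\zeta=1$ $H$-almost everywhere, so $H$ is
a point mass. Conversely, a point mass at $\tau$ has $s(\tau/16)=4$. To the
left of the support of $G$, \eqref{gap} gives $s>2$. Hence $2<\kappa\le4$, with
the stated equality case.

If $H$ is Marchenko--Pastur with ratio $y$, its Stieltjes transform at a
nonreal $\zeta$ satisfies $y\zeta\mathfrak m^2+(\zeta+y-1)\mathfrak m+1=0$. Where
$b(\lambda)>0$, substitute $\zeta\mathfrak m=s/2-1$ and $\zeta=2\lambda s$ to get
\[
4\lambda=(1-2/s)(2/s-y).
\]
The right side must be real, so $\re(2/s)=(1+y)/2$. By continuity, $(1+y)s$
lies on the circle of radius $2$ about $2$ throughout the support of $G$. At
the left endpoint $s$ is real, and so equals $4/(1+y)$. Since
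$\vartheta(s)=(1+y)\vartheta((1+y)s)$, we obtain $\theta^*=(1+y)\theta_0$.
\hfill$\Box$

\subsection{Proof for Section 3.1}

\noindent{\bf Proof of Proposition \ref{P1}.}
By (R4), the $n$-row data matrix of $e_{t-j}$ has expected norm $O(\sqrt n)$,
uniformly in $j$. The same is true of any linear process in $e_t$ whose
coefficient norms have bounded sum. This gives the first part of Condition
1(iii), and its moment bounds are immediate.

For (iv), the same bound allows the linear process to be truncated at a large
fixed lag, and its sample mean has norm $O_p(\sqrt{r/n})$. By (R4),
$\|n^{-1}\sum e_te_t'-I\|\pto0$. For fixed $h\ge1$, split $\sum e_{t+h}e_t'$
according to the parity of $\lfloor t/h\rfloor$. Each part is an off-diagonal
block of a Gram matrix of $2r$-vectors with i.i.d.\ entries, and so is $o_p(n)$
by (R4). Hence $\wh\Gamma_j$ is consistent in norm. The population
autocovariance has norm at most $\sum_lq_lq_{l+j}$, which tends to zero. This
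proves (iv).

For (ii), summation by parts gives
\[
x_{t1}=\Omega^{1/2}\Theta\sum_{l\le t}e_l+\wt z_0-\wt z_t,
\]
where $\Theta$ is orthogonal and $\wt z_t$ is a linear process with summable
coefficients. The constant $\wt z_0$ disappears on centring. The data matrix of
$\wt z_t$ has norm $O_p(\sqrt n)=o_p(n/\sqrt k)$.

Divide time into blocks of length $M=2^q$, completing the last block if
necessary. The normalized sum of one coordinate of $e_t$ over a block converges
to $N(0,1)$, together with its fourth moment. It can therefore be coupled to a
standard normal variable with $L^4$ error $\varepsilon_M\to0$. Do this
independently over blocks and coordinates, and fill in the blocks to obtain
independent $N(0,I_k)$ vectors $\wt\nu_t$ with these sums. Choose $M\to\infty$
so that $M/\ell\to0$ slowly enough that $\varepsilon_M^2\ell/M\to0$.

Put $u_t=e_t-\wt\nu_t$, and let $\bar u_t$ be its average over the block
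containing $t$. Take $\nu_t=\Theta\wt\nu_t$ and $\alpha_t=\Theta\bar u_t$. By
(R4) applied to the normalized block sums,
\[
\Big\|\sum_t\alpha_t\alpha_t'\Big\|=O_p\{\varepsilon_M^2(n/M+k)\}=o_p(k).
\]
It remains to bound the matrix with rows $\sum_{l\le t}(u_l-\bar u_l)'$.
Complete blocks cancel. In the incomplete block, the terms $\bar u_l$ contribute
a matrix of norm $o_p(M\sqrt k)=o_p(n/\sqrt k)$.

Split the remaining sum of the $u_l$ according to the binary expansion of $t$.
At level $i<q$, each row is zero or is a sum over a dyadic block of length
$2^i$, and each such sum occurs in at most $2^i$ rows. Apply (R4) separately to
$e_t$ and $\wt\nu_t$. The expected norm at level $i$ is at most
\[
C2^i\big(\sqrt{n/2^i}+\sqrt k\big)\le C\sqrt{2^in}.
\]
The sum over $i<q$ is $O(\sqrt{Mn})=o(n/\sqrt k)$, which proves (ii).
\hfill$\Box$

\section*{References}
\begin{description}\small\itemsep0pt
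\item Antognini, J. M. and Sohl-Dickstein, J. (2018). PCA of high dimensional
random walks with comparison to neural network training. arXiv:1806.08805.
\item Backhausz, \'A. and Szegedy, B. (2019). On the almost eigenvectors of
random regular graphs. {\sl Ann. Probab.} 47, 1677--1725.
\item Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a
large dimensional sample covariance matrix. {\sl Ann. Probab.} 21, 1275--1294.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix
concentration inequalities and free probability. {\sl Invent. Math.} 234,
419--487. Theorem number as in arXiv:2108.06312.
\item Benigni, L. (2020). Eigenvectors distribution and quantum unique
ergodicity for deformed Wigner matrices. arXiv:1711.07103.
\item Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs.
{\sl Ann. Statist.} 50, 1593--1617.
\item Chang, J., He, J., Lin, C. and Yao, Q. (2024). HDTSA: An R package for
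high-dimensional time series analysis. arXiv:2412.17341.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. In {\sl Handbook of the Geometry of Banach Spaces},
Vol. 1, 317--366.
\item Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random
matrices: ${\rm Ext}(C^*_{\rm red}(F_2))$ is not a group. {\sl Ann. Math.} 162,
711--775.
\item Lata{\l}a, R. (2005). Some estimates of norms of random matrices.
{\sl Proc. Amer. Math. Soc.} 133, 1273--1282.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample
covariance matrix ensembles. {\sl Probab. Theory Related Fields} 151, 233--264.
\item Liu, R. and Wang, C. (2026). Asymptotic spectral properties and extreme
eigenvalues of sample correlation matrices from nonstationary high-dimensional
VAR processes. arXiv:2610.32284.
\item Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration
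tests in large VARs. {\sl Econometrica} 86, 1465--1478.
\item Onatski, A. and Wang, C. (2021). Spurious factor analysis.
{\sl Econometrica} 89, 591--614.
\item Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of
eigenvalues of a class of large dimensional random matrices.
{\sl J. Multivariate Anal.} 54, 175--192.
\item Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting
spectral distribution of large dimensional random matrices.
{\sl J. Multivariate Anal.} 54, 295--309.
\item Zhang, B., Pan, G. and Gao, J. (2018). CLT for largest eigenvalues and
unit root testing for high-dimensional nonstationary time series.
{\sl Ann. Statist.} 46, 2186--2215.
\item Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by
eigenanalysis. {\sl J. Amer. Statist. Assoc.} 114, 916--927. Table entries as
in arXiv:1505.00821.
\end{description}
\end{document}
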